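# CARE-SDP: Confounder-Aware Aggregation with Almost as Many Confounders as Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounder-aware aggregation splits the precision matrix of $p$ judges into a sparse part, which records direct dependence between judges, and a low-rank part, which records quality and shared confounders. When the dependency graph is unknown, existing guarantees for computing this split need the number $h$ of latent factors to be a small fraction of $p$. We show that $h$ can be almost $p$. For Gaussian confounder loadings and an unknown graph of maximum degree $\Delta$, one semidefinite program recovers both parts exactly whenever

$$h\le p-C\sqrt{p\Delta\log p}.$$

This holds simultaneously for all graphs when $\Delta\le p^{1/3}/\log^2p$, and for $\Delta$ up to $p/\log^5p$ when the edge signs are random. Recovery is stable, which gives label-free estimation of quality from polynomially many items. The bound on $p-h$ is optimal up to the factor $\sqrt{\log p}$: on $\Delta$-regular graphs, no method identifies quality once $h>p-\sqrt{p\Delta}$.

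## 1 Introduction

LLM judges respond to much besides the quality of an answer. Length, formatting, tone and citations all move their scores, and related models also influence one another's errors directly. The CARE framework of Zhao et al. (2026) represents the first effect by latent confounders and the second by a sparse graph on the judges. Its estimators begin by separating the two through a sparse-plus-low-rank decomposition.

Judges are expensive and confounders are plentiful. CARE's own experiments use panels of 11 to 20 judges and extract at least five latent factors on several benchmarks. Its theory, however, rests on rank–sparsity incoherence, which requires far fewer factors than judges. This leaves a basic question open: ***how many confounders can a panel remove, efficiently and without knowing its dependency graph?***

We answer this up to a logarithmic factor for random confounder loadings. The right quantity is the number of spare judges, $r=p-h$. With $m$ unknown edges, about $\sqrt{p+m}$ spare judges are necessary. Under a condition on the spectral norm of the signed graph, $O(\sqrt{(p+m)\log p})$ spare judges suffice for a convex program. Thus the "low-rank" part may have rank $(1-o(1))p$.

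**Summary of Contributions.**

1. We prove exact and stable sparse-plus-low-rank recovery at nearly full rank, with unknown support (Theorem 4.1).
2. We derive a polynomial-time, label-free estimator of quality that allows the confounders to be stronger than the quality factor (Corollary 4.2).
3. We show that the number of spare judges is within $O(\sqrt{\log p})$ of what any method needs. For this program it is optimal up to a constant over a polynomial range of degrees (Theorem 4.3).
4. We show that a positive semidefinite constraint is essential. The nuclear-norm step in CARE's Algorithm 1 cannot return $p/2$ factors (Proposition 4.4).

## 2 Background and Overview

**Latent-variable model of a panel.** Let $J\in\mathbb R^p$ be the judge scores and let $H=(Q,C_1,\dots,C_{h-1})$ hold quality and the confounders. If $(J,H)$ is centered Gaussian with precision matrix $K$, then $J$ has precision matrix

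$$\Theta=S^\star-L^\star,\qquad S^\star=K_{JJ},\qquad L^\star=K_{JH}K_{HH}^{-1}K_{HJ}\succeq0. \tag{1}$$

The off-diagonal support of $S^\star$ is the dependency graph, and $L^\star$ has rank at most $h$.

**Where the information is.** On the $r$-dimensional kernel of $L^\star$, the quadratic forms of $\Theta$ and $S^\star$ agree. This gives $r(r+1)/2$ linear measurements of the $p+m$ free entries of $S^\star$, which suggests the threshold $r\approx\sqrt{p+m}$. The difficulty is that neither the measurements nor the support are known, since the kernel is itself unknown.

**Our approach.** Classical proofs show that projecting a sparse matrix onto the tangent space at $L^\star$ makes it small. At nearly full rank that tangent space contains almost every direction, so this argument is unavailable. We use positivity instead.

A feasible change $D$ of the sparse part must be positive semidefinite on the kernel of $L^\star$. The nuclear norm of its restriction to that kernel therefore equals a trace, which the objective controls. Our main technical result, Proposition B.4, shows that this restriction has large nuclear norm for every approximately sparse $D$.

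## 3 CARE-SDP: Aggregation at Nearly Full Rank

### 3.1 Framework Setup

Some latent directions are structured. For example, all judges may reward both quality and length. We collect such directions in a fixed subspace $V_0$, possibly $\{0\}$, and take the other directions to be random. Let $P_0$ be the orthogonal projector onto $V_0$.

**Assumption 3.1.** The matrix $L^\star\succeq0$ vanishes on a subspace $\mathcal K$ that is uniformly distributed among the $r$-dimensional subspaces of $V_0^\perp$. Moreover,

$$\dim V_0\cdot\max_i(P_0)_{ii}\le\frac{\log p}{r}.$$

The first condition holds with $r=p-h$ when the columns of $K_{JH}$ span $V_0$ together with $h-\dim V_0$ independent standard Gaussian vectors. Orthonormalizing the columns does not affect it. The second condition says that the structured directions are spread over the judges. It allows, for instance, any unit quality direction $a$ with $\|a\|_\infty^2\le(\log p)/r$.

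We assume nothing about the strengths of the factors, their correlations, or the magnitudes of the entries of $S^\star$.

### 3.2 CARE-SDP Algorithm

Write $\|S\|_{1,\mathrm{off}}=\sum_{i\ne j}|S_{ij}|$ and let $\mathbf 1$ be the all-ones vector.

> **Algorithm 1 (CARE-SDP).** *Input:* score vectors $J^{(1)},\dots,J^{(n)}$ and $\gamma>0$.
>
> 1. Compute $\hat\Theta=\big(\frac1n\sum_iJ^{(i)}J^{(i)\top}\big)^{-1}$.
> 2. Solve the following program and set $\hat L=\hat S-\hat\Theta$:
> $$\hat S\in\arg\min\{\|S\|_{1,\mathrm{off}}+\gamma\operatorname{tr}S\;:\;S\succeq\hat\Theta\}. \tag{2}$$
> 3. In an orthonormal eigenbasis of $\hat L$, take the vector $\hat u$ that maximizes $|\langle\hat u,\mathbf 1\rangle|$. Orient it so that $\langle\hat u,\mathbf 1\rangle\ge0$, and let $\hat\lambda$ be its eigenvalue.
> 4. Estimate the quality of an item with scores $J$ by $\hat\lambda\,\hat u^\top J$.

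Program (2) always has a solution, because its objective is coercive on the feasible set. It is the $\ell_1$-plus-trace relaxation of Chandrasekaran et al. (2011, 2012), with the constraint $L\succeq0$ and an exact fit. Our contribution is its analysis. Step 3 is a quantitative form of CARE's balanced-loading rule.

## 4 Theoretical Analysis

We first prove recovery of the decomposition, then deduce recovery of quality, and finally give lower bounds. All proofs are in Appendix B.

**Notation and setup.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letters $C,c$ denote positive absolute constants that may change between occurrences. The *sign pattern* of $S^\star$ is the matrix $Z$ with zero diagonal and $Z_{ij}=\operatorname{sign}S^\star_{ij}$ for $i\ne j$.

We say that $\mathcal K$ **recovers** $Z$ if the following holds. For every symmetric $S^\star$ with sign pattern $Z$, every $L^\star\succeq0$ vanishing on $\mathcal K$, and every symmetric $\hat\Theta$, each solution of (2) satisfies

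$$\|\hat S-S^\star\|_F\le C\,p\log p\;\|\hat\Theta-(S^\star-L^\star)\|. \tag{3}$$

In particular, $S^\star$ is the unique solution when $\hat\Theta=S^\star-L^\star$.

**Theorem 4.1 (Recovery at nearly full rank).** *There are absolute constants $c_0,C_0>0$ such that the following holds under Assumption 3.1, with $\gamma=c_0\sqrt{r/\log p}$.*

*(a) Fix a sign pattern $Z$ with $m$ edges, and let $\rho=\max\{1,\|Z\|\}$. If*

$$r\ge C_0\Big(\sqrt{(p+m)\log p}+\rho^2\log^3p\Big),$$

*then $\mathcal K$ recovers $Z$ with probability at least $1-1/p$.*

*(b) If*

$$r\ge C_0\Big(\sqrt{(p+m)\log p}+(\Delta+1)^2\log^3p\Big),$$

*then, with probability at least $1-1/p$, $\mathcal K$ simultaneously recovers every sign pattern with at most $m$ edges and maximum degree at most $\Delta$.*

For maximum degree $\Delta\ge1$, the theorem gives recovery of $h\le p-C\sqrt{p\Delta\log p}$ factors in two settings.

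- **Adversarial graphs.** If $\Delta\le p^{1/3}/\log^2p$, part (b) applies, even when the graph is chosen after seeing the loadings.
- **Random signs.** On a fixed graph with independent fair signs, $\rho\le C(\sqrt\Delta+\sqrt{\log p})$ with probability at least $1-1/p$. Part (a) then applies for all $\Delta\le p/\log^5p$.

The rank $h$ need not be known. Assumption 3.1 remains true when $r$ is decreased, so $\gamma$ can be set from the smallest $r$ that the theorem allows.

The theorem also applies to covariances. If $\Sigma$ is a sparse matrix plus a positive semidefinite matrix satisfying Assumption 3.1, apply it to $-\Sigma$. This form does not require Gaussian scores.

We now turn to quality. As in CARE, let $K_{JH}$ have orthonormal columns and let $K_{HH}$ be diagonal. Then $\mathbb E[Q\mid J]=\lambda\,a^\top J$, where $a$ is a unit eigenvector of $L^\star$ with eigenvalue $\lambda$. Some assumption must say which eigenvector is quality, since relabeling the latent variables leaves the law of $J$ unchanged. We assume that its weights are broadly positive. We do not assume that $\lambda$ is the largest eigenvalue.

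**Corollary 4.2 (Label-free recovery of quality).** *Suppose that $\mathcal K$ recovers the sign pattern of $S^\star$ and that $\langle a,\mathbf 1\rangle\ge\sqrt{2p/3}$. Let $g>0$ be the distance from $\lambda$ to the other $p-1$ eigenvalues of $L^\star$, and put*

$$\zeta=C\|\Theta\|\,\frac{p^{3/2}\log p}{\sqrt n}.$$

*If $n\ge Cp$ and $\zeta\le g/30$, then with probability at least $1-2e^{-p}$ over $n$ independent items,*

$$\|\hat\lambda\hat u-\lambda a\|_2\le\frac{4\lambda\zeta}{g},\qquad\|\hat S-S^\star\|_\infty\le\zeta.$$

*Thresholding $\hat S$ at $\zeta$ therefore recovers the graph if all edge weights exceed $2\zeta$ in absolute value.*

Next we show that there is little room for improvement. Part (a) below is Ledermann's (1937) parameter count, applied to the latent directions themselves.

**Theorem 4.3 (Limits).** *Let $L^\star\succeq0$ have rank $h=p-r$, with $1\le h<p$.*

*(a) **Any method.** Fix a non-complete graph with $m$ edges, and suppose that $r(r+1)/2<p+m$. Let $L^\star$ have fixed distinct positive eigenvalues and a uniformly random frame of $h$ eigenvectors. Almost surely, every $S^\star$ supported on this graph and the diagonal admits a smooth curve of decompositions $S(t)-L(t)=S^\star-L^\star$ through $(S^\star,L^\star)$, with the same support constraint and rank, along which every latent direction changes.*

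*(b) **Program (2).** Let $h\ge p/2$ and $2\le\Delta\le\sqrt p$, with $p$ sufficiently large. Suppose that, for some $\gamma>0$, every $S^\star$ of maximum degree at most $\Delta$ solves (2) with $\hat\Theta=S^\star-L^\star$. Then*

$$r\ge c\big(\sqrt{p\Delta\log p}+\Delta^2\big).$$

Consequently, for $2\le\Delta\le p^{1/3}/\log^2p$, the number of spare judges that (2) needs to handle all graphs of maximum degree $\Delta$ is of order exactly $\sqrt{p\Delta\log p}$.

Finally, the constraint in (2) cannot be replaced by a nuclear-norm penalty.

**Proposition 4.4 (Half-rank barrier).** *Let $\gamma_n,\tau>0$, and let $(\hat S,\hat L)$ minimize CARE's objective*

$$\tfrac12\|\hat\Theta-(S-L)\|_F^2+\gamma_n(\|S\|_1+\tau\|L\|_*)$$

*over symmetric matrices. If $\hat S$ has positive diagonal, then $\hat L$ has fewer than $p/2$ positive eigenvalues.*

## 5 Related Work

**Sparse-plus-low-rank recovery.** The degree–incoherence condition of Chandrasekaran et al. (2011) requires $h\Delta^2\lesssim p$. Hsu et al. (2011) reach $h\Delta\lesssim p$. For random supports, Candès et al. (2011) allow a constant fraction of nonzero entries when $h\lesssim p/\log^2p$. Chandrasekaran et al. (2012) and, recently, Peng and Shen (2026) analyze graphical-model estimators under incoherence conditions.

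These results cover deterministic latent subspaces, and at small rank they tolerate denser graphs than ours. ***To our knowledge, no earlier efficient guarantee with unknown support allows $h=(1-o(1))p$.***

**Factor analysis and ellipsoid fitting.** When the graph is known to be empty, the problem is classical factor analysis, which is generically identifiable below Ledermann's bound (Bekker and ten Berge, 1997). Saunderson et al. (2012) showed that recovery by minimum trace factor analysis is equivalent to fitting an ellipsoid through $p$ points in $\mathbb R^r$. Their conjectured Gaussian threshold, $r\sim2\sqrt p$, was recently established (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026).

This is the closest earlier work, and in the diagonal case it is sharper than Theorem 4.1. ***Our result extends the square-root scaling to programs that must also find an unknown graph.***

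**Label aggregation.** Varma et al. (2019) use robust PCA to learn dependencies among weak supervision sources. Balasubramanian et al. (2026) model dependent judges with Ising models. We work in the model of Zhao et al. (2026) and ask how many confounders it can support.

**Proof ideas from earlier work.** Using positivity to turn a nuclear norm into a trace is familiar from matrix sensing (Kabanava et al., 2016). We use Maurey's sampling argument (Pisier, 1981) to pass from sparse matrices to general ones, as Oliveira (2016) does for quadratic forms. Dasarathy et al. (2015) obtain a similar square-root scaling for sparse matrices observed through known two-sided sketches. Lemma B.3(c) is a masked covariance estimate in the style of Levina and Vershynin (2012).

## 6 Conclusion

With random confounder loadings, a panel can efficiently separate almost as many latent factors as it has judges, even when its dependency graph is unknown. The required number of spare judges is, up to a logarithmic factor, the square root of the number of parameters in the sparse part.

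The result has limitations. It uses rotational invariance of the unstructured loadings. Its constants are large, so it does not certify panels of today's size, and we report no experiments. We do not claim that the sample size in Corollary 4.2 is optimal. We also leave open whether another efficient algorithm can remove the factor $\sqrt{\log p}$.

---

# Appendix

Appendix A fixes notation. Appendix B collects standard tools, proves the key inequality, and then proves the results of Section 4 in order.

## A Glossary

| Symbol | Definition |
|---|---|
| $\theta$ | $\sqrt{(\log p)/r}$ |
| $P$, $\mu$ | $I-P_0$ and $\max_i(P_0)_{ii}$ |
| $G$, $U$ | a standard Gaussian $p\times r$ matrix, and $U=PG$ |
| $q$, $\kappa$ | $\lfloor r/2\rfloor$ and $\lfloor q/256\rfloor$ |
| $G_1,G_2$ | the first $q$ and the next $q$ columns of $G$ |
| $U_1,U_2$ | $PG_1$ and $PG_2$ |
| $W$ | $UU^\top/r-I$ |
| $s_k(A)$ | the $k$-th largest singular value of $A$ |
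| $\Vert A\Vert_{(k)}$ | $s_1(A)+\dots+s_k(A)$ |
| $\operatorname{tail}(A)$ | $(\sum_{j>\kappa}s_j(A)^2)^{1/2}$ |
| $A_\Omega$ | $A$ with the entries outside $\Omega\subseteq[p]^2$ set to zero |

The range of $U$ has the law of $\mathcal K$, so we identify the two. Assumption 3.1 gives $\mu\le\theta^2$ and $\mu\dim V_0\le\theta^2$.

We use the following dual pair of norms on $p\times p$ matrices:

$$\|X\|_\flat=\max\Big\{\|X\|\log p,\ \frac{\|X\|_F}{\sqrt r}\Big\},\qquad\|D\|_\sharp=\max_{\|X\|_\flat\le1}\langle X,D\rangle.$$

They satisfy

$$\|D\|_F\le\|D\|_\sharp\log p,\qquad\|D\|_\sharp\le\frac{\|D\|_*}{\log p},\qquad\|D\|_\sharp\le\frac{\|D\|_{(\kappa)}}{\log p}+\sqrt r\operatorname{tail}(D). \tag{4}$$

For the first inequality, test against $X=D/\|D\|_F$. For the last, split the singular value decomposition of $D$ after $\kappa$ terms.

## B Theory

### B.1 Standard Tools

**(T1)** A $\beta$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\beta t$ with probability at most $e^{-t^2/2}$. If $\Gamma$ is standard Gaussian with $\ell$ columns, then $\mathbb E\|A\Gamma\|\le\|A\|_F+\|A\|\sqrt\ell$. These are Gaussian concentration and the Gordon–Chevet bound (Vershynin, 2018).

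**(T2)** Let $M$ be a centered, jointly Gaussian $d_1\times d_2$ matrix, and let $v(M)=\max\{\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|\}$. Then $\Pr(\|M\|\ge t)\le(d_1+d_2)e^{-t^2/(2v(M))}$ (Tropp, 2012).

If $M(\Gamma)$ is linear in a standard Gaussian matrix $\Gamma$ with $p$ rows, then $v(M(P\Gamma))\le v(M(\Gamma))$. This is because $M(P\Gamma)$ and $M(P_0\Gamma)$ are independent, centered, and sum to $M(\Gamma)$.

**(T3)** If $\Omega$ has at most $d$ entries in each row and column and $\Gamma$ is standard Gaussian, then $\mathbb E\|\Gamma_\Omega\|\le C(\sqrt d+\sqrt{\log p})$. A symmetric matrix of independent fair signs on such a set has norm at most $C(\sqrt d+\sqrt{\log p})$ with probability at least $1-1/p$ (Bandeira and van Handel, 2016).

**(T4)** A bounded set $T$ with Gaussian width $w=\mathbb E\sup_{x\in T}\langle\Gamma,x\rangle$ contains a Euclidean $\delta$-net of size at most $\exp(Cw^2/\delta^2)$. This is Sudakov's inequality (Vershynin, 2018).

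### B.2 Lower Tails for a Fixed Matrix

The point of this subsection is that the $k$-th singular value survives sketching except with probability $e^{-cqk}$. The factor $k$ in the exponent will pay for a finer net at that scale.

**Lemma B.1.** *Let $\|A\|\le\beta$ and $T^2=\|A\|_F^2\ge s\beta^2>0$. Let $\Gamma$ be standard Gaussian with $\ell$ columns, where $1\le\ell\le s/256$. With probability at least $1-e^{-\ell s/128}$, at least $3\ell/4$ singular values of $A\Gamma$ are at least $T/2$.*

*Proof.* The function $\varphi(\Gamma)=\big(\sum_{j\le\ell}(s_j(A\Gamma)-T)^2\big)^{1/2}$ is $\beta$-Lipschitz, by Mirsky's inequality. Since $|x-T|\le|x^2-T^2|/T$ for $x\ge0$,

$$\mathbb E\varphi^2\le\frac{\mathbb E\|\Gamma^\top A^\top A\Gamma-T^2I\|_F^2}{T^2}=\frac{\ell(\ell+1)\|A^\top A\|_F^2}{T^2}\le\ell(\ell+1)\beta^2.$$

Hence $\mathbb E\varphi\le2\ell\beta\le\beta\sqrt{\ell s}/8$. By (T1), with the stated probability,

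$$\varphi\le\beta\sqrt{\ell s}/4\le T\sqrt\ell/4.$$

On this event at most $\ell/4$ of the $\ell$ singular values are below $T/2$. ∎

**Lemma B.2.** *Let $q\ge2^{16}$, let $A$ be a fixed $p\times p$ matrix, and put $Y=G_1^\top AG_2$.*

*(i) For $1\le k\le\kappa$, with probability at least $1-2e^{-cqk}$, we have $\|Y\|_{(k)}\ge qk\,s_k(A)/8$.*

*(ii) With probability at least $1-2e^{-cq\kappa}$, we have $\|Y\|_{(\kappa)}\ge cq^{3/2}\operatorname{tail}(A)$.*

*Proof.* We start with a single sketch. Let $B$ be a fixed matrix with $p$ rows and $s_j(B)\ge x$, where $j\le\kappa$. Let $R$ contain its top $j$ left singular vectors. Then $G_1^\top R$ is a standard Gaussian $q\times j$ matrix, and $s_i(G_1^\top B)\ge x\,s_i(G_1^\top R)$ for $i\le j$. Lemma B.1, applied to $I_q$, gives:

$(\ast)$ With probability at least $1-e^{-jq/128}$, at least $3j/4$ singular values of $G_1^\top B$ are at least $x\sqrt q/2$.

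For (i), apply $(\ast)$ to $G_2^\top A^\top$ with $j=k$. Then condition on $G_2$ and apply it to $B=AG_2$ with $j=\lceil3k/4\rceil$. At least $9k/16$ singular values of $Y$ are then at least $q\,s_k(A)/4$, which proves the claim.

For (ii), assume $\operatorname{tail}(A)>0$. Form $A'$ by clipping the singular values of $A$ at $\beta=s_\kappa(A)$. Then $A'$ is $A$ multiplied on the left by a contraction, and

$$\|A'\|_F^2=\kappa\beta^2+\operatorname{tail}(A)^2.$$

Apply Lemma B.1 to $A'$ and the first $\ell=\lfloor\kappa/256\rfloor$ columns of $G_2$, with $s=\kappa$. It shows that at least $3\ell/4$ singular values of $AG_2$ are at least $\operatorname{tail}(A)/2$.

By $(\ast)$, at least $9\ell/16$ singular values of $Y$ are at least $\sqrt q\operatorname{tail}(A)/4$. Since $\ell$ and $\kappa$ are both of order $q$, the bound and its probability follow. ∎

### B.3 Estimates on a Fixed Support

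In this subsection and the next, $\Omega\subseteq[p]^2$ is a fixed symmetric set, possibly empty. It has at most $N$ entries and at most $d$ entries per row, where $N\ge p$ and $d\ge1$. We assume

$$r\ge C_*\big(\sqrt{N\log p}+d\log^3p\big) \tag{5}$$

for a sufficiently large absolute constant $C_*$. Since $r\le p$, this forces both $p$ and $r$ to be large. No other constant below grows with $C_*$.

**Lemma B.3.** *There is an absolute constant $C_1\ge1$ such that, with probability at least $1-p^{-2}$:*

*(a) $\|W\|_\infty\le C_1\theta\le1$, so every row of $U$ has squared norm at most $2r$.*

*(b) $\|U_1^\top EU_2\|_F\le Cr\sqrt{\log p}\,\|E\|_F$ for every $E$ supported on $\Omega$.*

*(c) $\|W_\Omega\|\le C\theta\sqrt d$.*

*Proof.* (a) Each entry of $UU^\top/r$ averages $r$ independent products of two Gaussians of variance at most one. Its mean is the corresponding entry of $P$. Bernstein's inequality and a union bound give $\|UU^\top/r-P\|_\infty\le C\theta$ with probability at least $1-p^{-3}$. Also $\|P_0\|_\infty\le\mu\le\theta$.

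(b) Let $\Pi_j$ be the coordinate projector onto $\{i:(i,j)\in\Omega\}$. Let $R$ be the diagonal matrix whose $i$-th entry is the square root of the number of entries in row $i$ of $\Omega$. Since $d\le r$ and $N\le r^2$, (T1) shows that with probability at least $1-(p+1)e^{-r/2}$,

$$\max_j\|\Pi_jU_1\|\le3\sqrt r,\qquad\|RU_1\|\le\sqrt N+2\sqrt{dr}\le3r.$$

Condition on such a $U_1$. For a standard Gaussian $p\times q$ matrix $\Gamma$, consider the operator $E\mapsto U_1^\top E\Gamma$ on matrices supported on $\Omega$. Its adjoint is $X\mapsto(U_1X\Gamma^\top)_\Omega$. Working column by column,

$$\mathbb E\|U_1^\top E\Gamma\|_F^2=q\|U_1^\top E\|_F^2\le9rq\|E\|_F^2.$$

Working entry by entry,

$$\mathbb E\|(U_1X\Gamma^\top)_\Omega\|_F^2=\|RU_1X\|_F^2\le9r^2\|X\|_F^2.$$

Thus the operator has variance parameter at most $9r^2$. The same holds with $U_2=PG_2$ in place of $\Gamma$. Now (T2) proves (b), with conditional failure probability at most $p^{-3}$.

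(c) Let $U'$ be an independent copy of $U$. The matrices $V=(U+U')/\sqrt2$ and $V'=(U-U')/\sqrt2$ are again independent copies of $U$, and

$$UU^\top-U'U'^\top=VV'^\top+V'V^\top.$$

Set $s=\log p$. By Jensen's inequality, the $L^s$ norm of $\|(UU^\top-rP)_\Omega\|$ is at most twice that of $\|(UU'^\top)_\Omega\|$.

Condition on $U$ and put $\Lambda=\max_j\|\Pi_jU\|$. For a standard Gaussian $p\times r$ matrix $\Gamma$, the matrix $M=(U\Gamma^\top)_\Omega$ has independent columns. Therefore

$$\mathbb EMM^\top=\sum_j\Pi_jUU^\top\Pi_j\preceq d\Lambda^2I,\qquad\mathbb EM^\top M=\operatorname{diag}\big(\|\Pi_jU\|_F^2\big)\preceq d\Lambda^2I.$$

Integrating (T2), the conditional $L^s$ norm of $\|(UU'^\top)_\Omega\|$ is at most $C\Lambda\sqrt{d\log p}$. By (T1) and a union bound, $\Lambda$ has $L^s$ norm at most $C\sqrt r$. Markov's inequality now gives

$$\|(UU^\top-rP)_\Omega\|\le Cr\theta\sqrt d$$

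with probability at least $1-p^{-3}$. Finally, $\|(P_0)_\Omega\|\le d\theta^2\le\theta\sqrt d$. ∎

### B.4 The Key Inequality

**Proposition B.4.** *There is an absolute constant $C_2$ such that, under (5), the following holds with probability at least $1-1/p$. The conclusions of Lemma B.3 hold, and every symmetric $D$ satisfies*

$$\|D\|_\sharp\le C_2\Big(\frac{\|U^\top DU\|_*}{r}+\theta\|D_{\Omega^c}\|_1\Big). \tag{6}$$

*Proof.* Let $\eta\in(0,1)$ be a small absolute constant, fixed in Step 4. The constants $C$ in this proof do not depend on $\eta$. We choose $C_*$ after $\eta$.

**Step 1: One net for each singular-value scale.** Let $c_1$ be a small absolute constant. For $1\le k\le\kappa$, put $n_k=\lfloor c_1k/\theta^2\rfloor$. By (5), $n_k\ge c_1k/(2\theta^2)$. Define

$$\mathcal A_k=\Big\{\frac{\eta}{\theta n_k}\sum_{t=1}^{n_k}X_t\;:\;X_t\in\{0\}\cup\{\pm e_ie_j^\top:i,j\in[p]\}\Big\}.$$

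Then $|\mathcal A_k|\le p^{3n_k}\le e^{3c_1rk}$.

Next let $T=\{D_\Omega:D=D^\top,\ \|D\|_\sharp\le1\}$. Since $\langle\Gamma,D_\Omega\rangle=\langle\Gamma_\Omega,D\rangle$, (T3) bounds the Gaussian width of $T$ by

$$\mathbb E\|\Gamma_\Omega\|_\flat\le C(\sqrt d+\sqrt{\log p})\log p+\sqrt{N/r}.$$

By (T4), $T$ contains a Frobenius net $\mathcal B_k$ of radius $\eta/\sqrt{k\log p}$ with

$$\log|\mathcal B_k|\le\frac{Ck}{\eta^2}\Big((d+\log p)\log^3p+\frac{N\log p}{r}\Big)\le c_1rk.$$

The last inequality uses (5) and $\sqrt{p\log p}\ge c\log^4p$.

Both nets are deterministic. Apply Lemma B.2(i) at scale $k$ to $PD'P$, for every $D'\in\mathcal A_k+\mathcal B_k$. When $k=\kappa$, also apply part (ii). If $c_1$ is small enough, the total failure probability is at most

$$\sum_{k\ge1}4e^{4c_1rk-cqk}\le Ce^{-cr}.$$

From now on, assume that all these events and those of Lemma B.3 hold.

**Step 2: Approximation.** By homogeneity, let $\|D\|_\sharp=1$. If $\theta\|D_{\Omega^c}\|_1>\eta$, then (6) holds with any $C_2\ge1/\eta$. So assume $\theta\|D_{\Omega^c}\|_1\le\eta$, and fix $k\le\kappa$.

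Draw $X_1,\dots,X_{n_k}$ independently. For $(i,j)\notin\Omega$, let $X_t=\operatorname{sign}(D_{ij})e_ie_j^\top$ with probability $\theta|D_{ij}|/\eta$. With the remaining probability, let $X_t=0$. The resulting $A\in\mathcal A_k$ has mean $D_{\Omega^c}$.

Lemma B.3(a) gives $\|U_1^\top e_ie_j^\top U_2\|_F\le2r$. Taking the expectation over the $X_t$ only,

$$\mathbb E\Big[\|A-D_{\Omega^c}\|_F^2+\frac{\|U_1^\top(A-D_{\Omega^c})U_2\|_F^2}{r^2}\Big]\le\frac{5\eta^2}{\theta^2n_k}\le\frac{C\eta^2}{k}.$$

Fix a realization $A$ that satisfies this bound. Choose $B\in\mathcal B_k$ within $\eta/\sqrt{k\log p}$ of $D_\Omega$. By Lemma B.3(b), the matrix $D'=A+B$ satisfies

$$\|D'-D\|_F\le\frac{C\eta}{\sqrt k},\qquad\|U_1^\top(D'-D)U_2\|_F\le\frac{Cr\eta}{\sqrt k}. \tag{7}$$

**Step 3: Singular values of $PDP$.** Put $y=\|U^\top DU\|_*/r$. The matrix $U_1^\top DU_2$ is a submatrix of $U^\top DU$, so its nuclear norm is at most $ry$. Using (7) and $\|\cdot\|_{(k)}\le\sqrt k\,\|\cdot\|_F$,

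$$\|G_1^\top(PD'P)G_2\|_{(k)}=\|U_1^\top D'U_2\|_{(k)}\le r(y+C\eta).$$

Step 1 therefore gives $s_k(PD'P)\le C(y+\eta)/k$. By Weyl's inequality and (7),

$$s_{2k-1}(PDP)\le s_k(PD'P)+\frac{\|D-D'\|_F}{\sqrt k}\le\frac{C(y+\eta)}{k}.$$

Taking $k=\lceil j/2\rceil$ yields $s_j(PDP)\le C(y+\eta)/j$ for all $j\le\kappa$.

At $k=\kappa$, Step 1 also gives $\sqrt r\operatorname{tail}(PD'P)\le C(y+\eta)$. The function $\operatorname{tail}$ is the Frobenius distance to the matrices of rank at most $\kappa$, so it is 1-Lipschitz. Since $\kappa\ge cr$, (7) gives $\sqrt r\operatorname{tail}(PDP)\le C(y+\eta)$.

Summing the harmonic series in the last inequality of (4), we obtain

$$\|PDP\|_\sharp\le C(y+\eta). \tag{8}$$

**Step 4: Removing the projection.** We have $D-PDP=P_0D+PDP_0$. As $D$ is symmetric,

$$\|D-PDP\|_*\le2\|P_0D\|_*\le2\sqrt{\dim V_0}\,\|P_0D\|_F.$$

Each column of $P_0$ has norm at most $\sqrt\mu$, and each column of $D_\Omega$ has at most $d$ nonzero entries. Hence

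$$\|P_0D\|_F\le\sqrt\mu\,\big(\|D_{\Omega^c}\|_1+\sqrt d\,\|D\|_F\big).$$

Now use $\mu\dim V_0\le\theta^2$ and the first two inequalities of (4). For large $C_*$,

$$\|D-PDP\|_\sharp\le2\theta\|D_{\Omega^c}\|_1+2\theta\sqrt d\le4\eta.$$

Together with (8), this gives $1=\|D\|_\sharp\le C_3(y+\eta)$ for an absolute constant $C_3\ge1$. Choose $\eta=1/(2C_3)$. Then $y\ge1/(2C_3)$, and (6) holds with $C_2=2C_3$. ∎

### B.5 Proof of Theorem 4.1

Set $c_0=1/(2C_1)$, so that $1/\gamma=2C_1\theta$. Given a sign pattern $Z$, let $\Omega$ be its support together with the diagonal, and put $N=p+2m$.

**A deterministic criterion.** We claim that $\mathcal K$ recovers $Z$ whenever Lemma B.3(a) and the following two conditions hold:

$$\|D\|_\sharp\le2C_2\Big(\frac{\|U^\top DU\|_*}{r}+\theta\|D_{\Omega^c}\|_1\Big)\quad\text{for all symmetric }D, \tag{9}$$

$$\|W_\Omega-Z/\gamma\|_\flat\le\frac1{4C_2}. \tag{10}$$

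Let $\varepsilon=\|\hat\Theta-(S^\star-L^\star)\|$, $D=\hat S-S^\star$ and $Y=U^\top DU$.

The matrix $S^\star+\varepsilon I$ is feasible for (2). Comparing its objective value with that of $\hat S$ gives

$$\|D_{\Omega^c}\|_1+\langle Z,D\rangle+\gamma\operatorname{tr}D\le\gamma\varepsilon p. \tag{11}$$

Feasibility of $\hat S$ gives $D\succeq-L^\star-\varepsilon I$. Since $L^\star U=0$, it follows that $Y+\varepsilon U^\top U\succeq0$. The nuclear norm of this matrix is its trace, so

$$\|Y\|_*\le\operatorname{tr}Y+2\varepsilon\|U\|_F^2\le\operatorname{tr}Y+4\varepsilon pr. \tag{12}$$

Moreover,

$$\frac{\operatorname{tr}Y}{r}=\operatorname{tr}D+\langle W,D\rangle\le\operatorname{tr}D+\langle W_\Omega,D\rangle+C_1\theta\|D_{\Omega^c}\|_1. \tag{13}$$

Divide (11) by $\gamma$ and combine it with (12) and (13). By (10),

$$\frac{\|Y\|_*}{r}+C_1\theta\|D_{\Omega^c}\|_1\le5\varepsilon p+\langle W_\Omega-Z/\gamma,D\rangle\le5\varepsilon p+\frac{\|D\|_\sharp}{4C_2}.$$

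Since $C_1\ge1$, (9) gives $\|D\|_\sharp\le10C_2\varepsilon p+\|D\|_\sharp/2$. Thus $\|D\|_\sharp\le20C_2\varepsilon p$. The first inequality of (4) now yields (3), which proves the claim.

**Part (a).** Every row of $Z$ has Euclidean norm at most $\rho$. Hence $\Omega$ has at most $d=2\rho^2$ entries per row. For large $C_0$, condition (5) holds, and Proposition B.4 gives (9). By Lemma B.3(a) and (c),

$$\|W_\Omega-Z/\gamma\|_\flat\le C\theta\max\Big\{\rho\log p,\sqrt{N/r}\Big\}=C\max\Big\{\sqrt{\frac{\rho^2\log^3p}{r}},\frac{\sqrt{N\log p}}{r}\Big\}.$$

This is at most $1/(4C_2)$ for large $C_0$, so (10) holds.

**Part (b).** Apply Proposition B.4 with the empty set. On an event that does not depend on any graph, Lemma B.3(a) holds and

$$\|D\|_\sharp\le C_2\Big(\frac{\|U^\top DU\|_*}{r}+\theta\|D\|_1\Big)\quad\text{for all symmetric }D. \tag{14}$$

Now let $Z$ be any sign pattern allowed in (b), with associated set $\Omega$. Every $X$ supported on $\Omega$ satisfies

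$$\|X\|_\flat\le b\,\|X\|_\infty,\qquad b=\max\Big\{(\Delta+1)\log p,\sqrt{N/r}\Big\}.$$

By hypothesis, $\theta b$ is as small as we wish when $C_0$ is large.

Taking $X=\operatorname{sign}(D_\Omega)$ gives $C_2\theta\|D_\Omega\|_1\le C_2\theta b\|D\|_\sharp\le\|D\|_\sharp/2$. Substituting this into (14) proves (9). Taking $X=W_\Omega-Z/\gamma$, whose entries are at most $3C_1\theta$ in absolute value, proves (10). ∎

### B.6 Proof of Corollary 4.2

For $n\ge Cp$, the whitened sample covariance is within $C\sqrt{p/n}\le1/2$ of $I$ in operator norm, with probability at least $1-2e^{-p}$ (Vershynin, 2018). Inverting gives $\|\hat\Theta-\Theta\|\le C\|\Theta\|\sqrt{p/n}$. By (3),

$$\|\hat S-S^\star\|_F\le\zeta,\qquad\|\hat L-L^\star\|\le\zeta.$$

We use Weyl's inequality and the Davis–Kahan bound of Yu et al. (2015). The latter bounds the error of a suitably oriented eigenvector by $2^{3/2}$ times the perturbation norm divided by the eigengap. Hence $\hat L$ has a simple eigenpair $(\lambda',u')$ with

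$$|\lambda'-\lambda|\le\zeta,\qquad\|u'-a\|_2\le3\zeta/g\le0.1.$$

It follows that

$$\langle u',\mathbf 1\rangle/\sqrt p\ge\sqrt{2/3}-0.1>1/\sqrt2.$$

By Bessel's inequality, every other vector in the eigenbasis is less aligned with $\mathbf 1$. So Step 3 selects $\hat u=u'$. Finally, $g\le\lambda$ because zero is an eigenvalue of $L^\star$. Therefore

$$\|\hat\lambda\hat u-\lambda a\|_2\le\zeta+3\lambda\zeta/g\le4\lambda\zeta/g.$$

∎

### B.7 Proof of Theorem 4.3

**Part (a).** Let $\mathcal F$ be the space of symmetric matrices supported on the graph and the diagonal. It has dimension $p+m$. Let $\mathcal R$ be the manifold of positive semidefinite matrices of rank $h$. At a point with kernel $\mathcal K$, its tangent space consists of the symmetric matrices whose quadratic form vanishes on $\mathcal K$.

Consider the map that sends $L\in\mathcal R$ to its class modulo $\mathcal F$. The kernel of its differential is

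$$\mathcal N(\mathcal K)=\{D\in\mathcal F:x^\top Dy=0\text{ for all }x,y\in\mathcal K\}.$$

This space has dimension at least $p+m-r(r+1)/2\ge1$. Its dimension is minimal, and hence locally constant, outside a proper algebraic set of subspaces $\mathcal K$. Also, for almost every $\mathcal K$, the projector onto $\mathcal K^\perp$ has no zero entry and so does not lie in $\mathcal F$.

Condition on a $\mathcal K$ with both properties, and choose a nonzero $D\in\mathcal N(\mathcal K)$ depending only on $\mathcal K$. The constant rank theorem gives a smooth curve $L(t)\in\mathcal R$ with

$$L(0)=L^\star,\qquad L'(0)=D,\qquad L(t)-L^\star\in\mathcal F.$$

Put $S(t)=S^\star+L(t)-L^\star$. Then $S(t)\in\mathcal F$ and $S(t)-L(t)=S^\star-L^\star$.

The matrix $D$ does not act as a scalar on $\mathcal K^\perp$. If it did, symmetry would make $\mathcal K$ invariant, so $D$ would vanish on $\mathcal K$. Then $D$ would be a nonzero multiple of the projector onto $\mathcal K^\perp$, which is not in $\mathcal F$.

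The eigenvectors of $D$ inside $\mathcal K^\perp$ therefore lie in finitely many proper subspaces of $\mathcal K^\perp$. Each latent direction $u$ of $L^\star$ is uniform on the unit sphere of $\mathcal K^\perp$. Almost surely, none of them is an eigenvector of $D$.

Differentiating $L(t)u(t)=\lambda(t)u(t)$ at $t=0$ gives

$$(L^\star-\lambda I)u'(0)=\lambda'(0)u-Du\ne0.$$

Hence $u'(0)\ne0$ for every latent direction.

**Part (b).** Program (2) is strictly feasible. Optimality of $S^\star$ therefore gives a symmetric matrix $X$ with zero diagonal such that

$$\|X\|_\infty\le1,\qquad X=Z\text{ on the support of }Z,\qquad\Psi=\gamma I+X\succeq0,\qquad\Psi L^\star=0. \tag{15}$$

*The term $\Delta^2$.* Let $Z$ be a clique on $\Delta+1$ judges with all signs negative. Testing $\Psi\succeq0$ on the indicator of the clique gives $\gamma\ge\Delta$. Since $\Psi$ has rank at most $r$,

$$\gamma^2p^2=(\operatorname{tr}\Psi)^2\le r\|\Psi\|_F^2\le r(\gamma^2p+p^2).$$

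Thus $\Delta^2\le\gamma^2\le rp/h\le2r$.

*The term $\sqrt{p\Delta\log p}$.* We use the packing argument familiar from compressed sensing. Let $\mathcal E$ be the space of off-diagonal parts of symmetric matrices with range in $\ker L^\star$. Then $\dim\mathcal E\le r(r+1)/2$. Define the seminorm

$$\|A\|_{\mathcal E}=\max\{\langle X,A\rangle:X\in\mathcal E,\ \|X\|_\infty\le1\}.$$

It factors through a normed space of dimension $\dim\mathcal E$. By (15), it equals $\|A\|_1$ for every symmetric $A$ with zero diagonal and maximum degree at most $\Delta$.

Put $\ell=\lfloor p/2\rfloor$ and $t=\lfloor\Delta/2\rfloor$, and fix two disjoint sets of $\ell$ judges. Consider adjacency matrices, with multiplicities, of unions of $t$ perfect matchings between these sets. Each has $\ell_1$ norm $2\ell t$. The difference of any two has maximum degree at most $\Delta$.

Fix one such matrix $A$, and draw $t$ independent uniform matchings. Specify $j$ of their $\ell t$ edges by the matching and the left endpoint. Using $\ell!/(\ell-i)!\ge(\ell/e)^i$ within each matching, these edges all lie in the support of $A$ with probability at most $(et/\ell)^j$. Hence at least half of the $\ell t$ edges lie in that support with probability at most

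$$2^{\ell t}(et/\ell)^{\ell t/2}=(4et/\ell)^{\ell t/2}\le e^{-cp\Delta\log p}.$$

Greedy selection now gives at least $e^{cp\Delta\log p}$ such matrices with pairwise $\ell_1$ distance at least $\ell t$. In the seminorm $\|\cdot\|_{\mathcal E}$ they are $\ell t$-separated and lie in a ball of radius $2\ell t$. A volume comparison bounds their number by $5^{\dim\mathcal E}$. Therefore $r^2\ge cp\Delta\log p$. ∎

### B.8 Proof of Proposition 4.4

Let $n_+$ be the number of positive eigenvalues of $\hat L$. Replace $(\hat S,\hat L)$ by $(\hat S-tI,\hat L-tI)$ for a small $t>0$. The squared error is unchanged, $\|S\|_1$ decreases by $tp$, and $\|L\|_*$ changes by $t(p-2n_+)$. Optimality requires $\tau(p-2n_+)\ge p$, so $n_+<p/2$. ∎
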